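\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Invariant Densities and Exponential Stability of the Filter for Unimodal Maps with Small or No Dynamical Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal filter of a $C^2$ unimodal map with a nondegenerate critical point. The observational noise may be bounded and heteroscedastic, and is subject to a regularity and an observability condition. Suppose that the map has an ergodic invariant density $h$ with Lyapunov exponent $\lambda>0$, and that almost every orbit enters $\{h>0\}$. We prove that the filter almost surely forgets log-H\"older priors, and priors of bounded variation compatible with the true initial law, exponentially fast in total variation. No rate of mixing and no condition on the critical orbit are needed. If the map is strongly stochastically stable, one rate serves for all sufficiently small heteroscedastic dynamical noises. For S-unimodal maps without dynamical noise we obtain a characterization: forgetting is exponential, uniformly over log-H\"older priors, if and only if the map has an absolutely continuous invariant probability. In that case the rate for H\"older exponent $\alpha$ is asymptotic to $\alpha\lambda$ as $\alpha\to0$.
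\end{abstract}

\section{Introduction}
When a system is known only through noisy measurements, its present state is described by a conditional distribution, the \emph{filter}. Computing the filter requires a prior for the initial state, and this prior is usually a guess. One therefore wants to know whether the guess is forgotten, and how fast.

Lillo, Marmi, Tanzi and Vaienti \cite{LMTV} considered this question for chaotic unimodal maps subject to two bounded heteroscedastic noises, one in the dynamics and one in the observations. They obtain a contraction in Hilbert's projective metric by assuming, roughly, that somewhere in the interval the dynamical noise is wider than the observational noise. As in the classical theory \cite{AZ}, the forgetting then comes from the randomness of the signal. Their assumption fails when the dynamical noise tends to zero and the measuring device stays the same. This limit contains the problem that motivates them, that of a deterministic orbit hidden in noise \cite{LN}. It is natural to ask whether the chaos of the map is enough by itself, and how much chaos is needed.

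For deterministic signals, exponential stability was proved for expanding maps by Br\"ocker and Del Magno \cite{BDM}, who also allow random maps, and for uniformly hyperbolic diffeomorphisms with log-Lipschitz likelihoods by Olja\v{c}a, Kuna and Br\"ocker \cite{OKB}. These cone arguments do not cover critical points. The general theorems of van Handel \cite{vH1,vH2}, and the results of Reddy and Apte \cite{RA} on deterministic signals, give stability without a rate.

We show that, under a regularity and an observability condition on the measurements, an invariant density with positive Lyapunov exponent which captures almost every orbit is sufficient for almost sure exponential forgetting of regular priors (Theorem \ref{thm:main}). If the map is strongly stochastically stable, the rate is uniform as the dynamical noise vanishes. For S-unimodal maps without dynamical noise, an invariant density is also necessary for exponential forgetting uniformly over log-H\"older priors (Theorem \ref{thm:iff}).

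This threshold differs from the one for the unobserved map. An S-unimodal map has exponential decay of correlations, up to renormalization, only if it satisfies the Collet--Eckmann condition \cite{NS}. The quadratic Fibonacci map, for example, has an invariant density and violates that condition \cite{LM}. For such maps the observations produce an exponential loss of memory which the dynamics alone does not have. Slow mixing is caused by orbits which follow the critical orbit for a long time. We prove that these orbits are exponentially unlikely once a typical record of observations is given, whatever their prior probability.

The proof borrows several ideas. The use of observability through the Hahn--Banach theorem and martingales is due to van Handel \cite{vH1}, following Chigansky and Liptser \cite{CL}. Turning tests into posterior bounds goes back to Schwartz \cite{Sch}. We write the filter as a mixture of uniform laws on random intervals; this is a randomized Hofbauer tower \cite{Hof}, built in the manner of slice sampling and set-valued duality \cite{Neal,DF,MP}. Near the critical point we use binding periods \cite{BC} and a lemma of Denker, Przytycki and Urba\'nski \cite{DPU}. The last step combines splitting \cite{Num} with a coupling of conditioned trajectories, an approach to filtering used in \cite{DMR}.

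\medskip
{\bf Plan of the paper.} The remainder of this introduction describes the signal. Section \ref{sec:filter} introduces the observations and states the results. Section \ref{sec:conc} proves a concentration inequality that needs no mixing, and Section \ref{sec:int} constructs the random intervals. Section \ref{sec:rec} controls the returns to the critical point. Exponential stability is proved in Section \ref{sec:reg} and the upper bounds on the rate in Section \ref{sec:upper}. The Appendix checks the assumptions for heteroscedastic observations and for the logistic family.

\subsection{The unimodal map}
Let $I=[0,1]$ and let $m$ be Lebesgue measure. For a signed measure we write $\nu(f)=\int f\,d\nu$ and $\|\nu\|=\sup_{|f|\le1}|\nu(f)|$. Throughout the paper $T:I\to I$ is a $C^2$ map whose derivative vanishes at a single point $c\in(0,1)$, with $T''(c)\neq0$.

\medskip
{\bf Assumption C.} The map $T$ preserves an ergodic probability $\mu=h\,dx$ with
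$\lambda:=\int\log|T'|\,d\mu>0$, and $m$-almost every orbit enters $\{h>0\}$.
\medskip

We call $T$ \emph{S-unimodal} if it is $C^3$, has negative Schwarzian derivative away from $c$, and satisfies $T(0)=T(1)=0$ and $T'(0)>1$. We use two classical facts on such maps \cite{Kel,BL}, see also \cite[Chapter V]{dMvS}.
\begin{itemize}
\item[(F1)] The function $\limsup_n\frac1n\log|(T^n)'(x)|$ is $m$-a.e.\ constant. The constant is positive if and only if $T$ has an absolutely continuous invariant probability (acip).
\item[(F2)] If $T$ has no periodic attractor, it is ergodic with respect to $m$.
\end{itemize}
An S-unimodal map with an acip therefore satisfies Assumption C. Indeed (F1) excludes periodic attractors and gives $\lambda>0$, and (F2) gives the other two properties.

\subsection{The dynamical noise}
Let $\sigma>0$ be a $C^2$ function and let $\eta_k$ be i.i.d.\ with a bounded density on $[-1,1]$. For $\delta\ge0$ the signal is
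\[
X_{k+1}=T_k(X_k),\qquad T_k(x)=T(x)+\delta\,\sigma(x)\,\eta_k .
\]
The next assumption, strong stochastic stability, is needed only for $\delta>0$.

\medskip
{\bf Assumption SS.} We have $T(I)\subset(0,1)$. For all small $\delta>0$ the chain has a unique stationary probability $\mu_\delta$, and $\|\mu_\delta-\mu\|\to0$ as $\delta\to0$.
\medskip

By the Main Theorem of Shen \cite{Shen}, an acip exists and Assumption SS holds if $T(I)\subset(0,1)$, $T$ is $C^3$, has no attracting or neutral cycle, is ergodic for $m$, and satisfies
\begin{equation}\label{eq:sum}
\sum_{n\ge0}|(T^n)'(Tc)|^{-1}<\infty .
\end{equation}

{\bf Conventions.} ``For small $\delta$'' means for $0\le\delta\le\delta_0$ when Assumption SS holds, and for $\delta=0$ otherwise. The number $\delta_0>0$ may depend on all parameters chosen before it. So may the positive constants $C$ and $\gamma$, but they never depend on $\delta$ or $n$. We fix $K\geq4$ which bounds $\sigma$, $|T_k'|$ and $|T_k''|$ for $\delta\le1$ and satisfies $K^{-1}|x-c|\le|T'(x)|\le K|x-c|$. By induction on $j$,
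\begin{equation}\label{eq:shadow}
|X_{i+j}-T^jy|\le K^j(|X_i-y|+2\delta).
\end{equation}
We denote by $\PP$ the probability under which $X_0$ has law $m$, and put $\mu_0=\mu$. Under Assumption C, for small $\delta$ and every continuous $\phi$,
\begin{equation}\label{eq:lln}
\frac1n\sum_{k<n}\phi(X_k)\to\mu_\delta(\phi)\qquad\PP\text{-a.s.}
\end{equation}
For $\delta>0$ this is Breiman's law of large numbers for Feller chains on a compact space with a unique stationary law \cite{Bre}. For $\delta=0$ it follows from Birkhoff's theorem, and it also holds for $\phi\in L^1(\mu)$ which are finite $m$-a.e.

\section{The observational noise: filtering}\label{sec:filter}
\subsection{The filter}
Given $X_0$ and $(\eta_k)$, the observations $Z_0,Z_1,\dots\in\R$ are independent and $Z_k$ has density $g(\cdot,X_k)$.

\medskip
{\bf Assumption O.}
\begin{itemize}
\item[(O1)] The function $g:\R\times I\to[0,\infty)$ is lower semicontinuous, and
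$\int\inf_{|y-x|\le r}g(z,y)\,dz\ge1-Cr$ for all $x\in I$ and $r>0$.
\item[(O2)] When $\delta=0$, different laws of $X_0$ give different laws of $(Z_k)_{k\ge0}$.
\end{itemize}
Condition (O1) allows $g$ to vanish and to jump. Condition (O2) is observability in the sense of \cite{vH1}. The main example is the heteroscedastic observation
\begin{equation}\label{eq:het}
Z_k=X_k+s(X_k)\epsilon_k
\end{equation}
of \cite{LMTV}. Proposition \ref{prop:ex} gives simple conditions under which it satisfies Assumption O.

Put $\mc Z_n=\sigma(Z_0,\dots,Z_n)$. If $X_0$ has density $u$, the system has law $\PP_u=u(X_0)\PP$. The filter started from $u$ is
\[
\Pi_n^u(f)=\frac{\EE[u(X_0)f(X_n)\mid\mc Z_n]}{\EE[u(X_0)\mid\mc Z_n]} ,
\]
whenever the denominator is positive. Writing $\Pi_n$ for the filter started from $m$, we have
\begin{equation}\label{eq:cov}
\EE[u(X_0)\mid\mc Z_n]\;\|\Pi_n^u-\Pi_n\|=\sup_{|f|\le1}\big|\Cov(u(X_0),f(X_n)\mid\mc Z_n)\big| .
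\end{equation}

\begin{definition}[Forgetting exponent]
For $0<\alpha\le1$ let $\mc D_\alpha$ be the set of positive probability densities with $|\log u(x)-\log u(y)|\le|x-y|^\alpha$. Define the random variables
\[
\Delta_n(\alpha)=\sup_{u,v\in\mc D_\alpha}\|\Pi_n^u-\Pi_n^v\|,\qquad
\Gamma_\alpha=-\limsup_{n\to\infty}\frac1n\log\Delta_n(\alpha)\ \ge0 .
\]
\end{definition}

\subsection{Main results}
A statement that holds $\PP$-a.s.\ holds almost surely for every absolutely continuous law of $X_0$.

\begin{theorem}\label{thm:main}
Let Assumptions C and O hold and let $0<\lambda'<\lambda$. There is $\gamma>0$ for which the following statements hold when $\delta=0$. If Assumption SS also holds, there are $\gamma>0$ and $\delta_0>0$ for which they hold for every $\delta\in[0,\delta_0]$.
\begin{itemize}
\item[(i)] $\PP$-almost surely, $\Gamma_\alpha\ge\min\{\gamma,\alpha\lambda'\}$ for all $\alpha\in(0,1]$.
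\item[(ii)] Let $u,v$ be densities of bounded variation, and let $w$ be a density such that $uv>0$ a.e.\ on $\{w>0\}$. Then
\[
\limsup_{n\to\infty}\frac1n\log\|\Pi_n^u-\Pi_n^v\|\le-\gamma\qquad\PP_w\text{-a.s.}
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let Assumptions C and O hold and let $\delta=0$. Then $\PP$-almost surely $\Gamma_\alpha\le\alpha\lambda$ for all $\alpha$, and $\lim_{\alpha\to0}\Gamma_\alpha/\alpha=\lambda$.
\end{theorem}

\begin{theorem}\label{thm:iff}
Let $T$ be S-unimodal, let Assumption O hold, and let $\delta=0$ and $\alpha\in(0,1]$. If $T$ has an acip, then $\Gamma_\alpha>0$ $\PP$-a.s. If it has none, then $\Gamma_\alpha=0$ $\PP$-a.s.
\end{theorem}

\begin{remark}
The measure $\mu$ need not be mixing. The rates are pathwise: we claim no exponential bound in expectation, and $\gamma$ is not explicit. The upper bounds on $\Gamma_\alpha$ concern the worst prior in $\mc D_\alpha$, which may depend on $n$ and on the observations.
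\end{remark}

Assumptions C and O are in force in Sections \ref{sec:conc}--\ref{sec:reg}. We enlarge the probability space by variables $U_k,U_k',U_k''$, uniform on $(0,1)$ and independent of each other and of the system. Let $\mc F_k$ be generated by $X_0$ and $(\eta_i,Z_i,U_i,U'_i,U''_i)_{i<k}$. The $\sigma$-fields $\mc F_{-1}$ and $\mc Z_{-1}$ are trivial.

\section{Concentration inequalities}\label{sec:conc}
We have no exponential bound for the deviations of a Birkhoff sum from its mean. We do have one for its deviations from the value predicted by the filter.

\begin{lemma}\label{lem:obs}
For $\phi\in C(I)$ and $\theta>0$ there are $q\ge1$ and a bounded measurable $\Phi:\R^q\to\R$ such that, for small $\delta$, the variables $\Phi_k=\Phi(Z_k,\dots,Z_{k+q-1})$ satisfy
$|\EE[\Phi_k\mid\mc F_k]-\phi(X_k)|\le\theta$.
\end{lemma}
\begin{proof}
We follow \cite{vH1}. By (O1) the map $x\mapsto g(\cdot,x)$ is Lipschitz into $L^1$. For $\delta=0$, the functions $x\mapsto\EE[\Phi_0\mid X_0=x]$, as $q$ and $\Phi$ vary, thus form a subspace of $C(I)$ containing the constants. A signed measure annihilating it is a multiple of the difference of two probabilities that give the same law of the observations. It vanishes by (O2), so the subspace is dense. For fixed $\Phi$, passing to $\delta>0$ changes the conditional expectation by $O(\delta)$, by \eqref{eq:shadow}.
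\end{proof}

\begin{proposition}\label{prop:conc}
Let $\phi\in C(I)$ and $\theta>0$. There are $C,\gamma>0$ such that for small $\delta$, for every filtration with $\mc Z_{k-1}\subset\mc H_k\subset\mc F_k$ and all numbers $a_k\in[-1,1]$,
\[
\PP\Big(\Big|\sum_{k<n}a_k\big(\phi(X_k)-\EE[\phi(X_k)\mid\mc H_k]\big)\Big|>\theta n\Big)\le Ce^{-\gamma n}.
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:obs} with $\theta/4$. Up to an error of at most $\theta/2$, the variable $\phi(X_k)-\EE[\phi(X_k)\mid\mc H_k]$ equals
\[
(\Phi_k-\EE[\Phi_k\mid\mc H_k])-(\Phi_k-\EE[\Phi_k\mid\mc F_k]).
\]
Since $\Phi_k$ is $\mc H_{k+q}$-measurable, each bracket is a bounded martingale difference along every residue class of $k$ modulo $q$. Azuma's inequality concludes the proof.
\end{proof}

\begin{definition}
A sequence of events $B_n$, which may depend on $\delta$, is \emph{negligible} if there is $\gamma>0$ such that for small $\delta$
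\[
\limsup_{n\to\infty}\frac1n\log\PP(B_n\mid\mc Z_n)\le-\gamma\qquad\PP\text{-a.s.}
\]
\end{definition}
Finite unions of negligible sequences are negligible. We use two sufficient conditions.
\begin{itemize}
\item[(N1)] $\PP(B_n)\le Ce^{-\gamma n}$. This suffices by Markov's inequality and the Borel--Cantelli lemma.
\item[(N2)] $B_n\in\mc Z_n$, and almost surely only finitely many $B_n$ occur.
\end{itemize}
Condition (N2) involves no rate, and this is why we need no rate of mixing. Write $\hat\phi_k=\EE[\phi(X_k)\mid\mc Z_{k-1}]$.

\begin{corollary}\label{cor:lln}
Let $\phi\in C(I)$ and $\theta>0$.
\begin{itemize}
\item[(a)] For small $\delta$, almost surely $|\sum_{k<n}\hat\phi_k-n\mu(\phi)|\le\theta n$ for all large $n$.
\item[(b)] If $n'=n'(n)\le n$ tends to infinity, the events $\{|\sum_{k<n'}\phi(X_k)-n'\mu(\phi)|>\theta n\}$ are negligible.
\end{itemize}
\end{corollary}
\begin{proof}
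Part (a) follows from \eqref{eq:lln}, the convergence $\mu_\delta\to\mu$, Proposition \ref{prop:conc} and Borel--Cantelli. For (b), replace $\phi(X_k)$ by $\hat\phi_k$ using Proposition \ref{prop:conc} and (N1), and then apply (a) and (N2).
\end{proof}

\section{Filtering via random intervals}\label{sec:int}
\subsection{Construction}
We give the observer extra information, chosen so that the conditional law of the state is always uniform on an interval. Inclusions between intervals are understood up to endpoints.

Fix $\kappa\in(0,\lambda/4]$. Put $S_k=U_k\,g(Z_k,X_k)/|T_k'(X_k)|$ and
\[
O_k=\big\{x\in I:\ T_k'(x)\ne0,\quad g(Z_k,x)>S_k|T_k'(x)|,\quad \log|T_k'(x)|\notin\kappa(U_k'+\Z)\big\}.
\]
This set is open in $I$ and almost surely contains $X_k$. Let $\mc C_k$ be its component containing $X_k$. On $\mc C_k$ the map $T_k$ is monotone and $\log|T_k'|$ varies by at most $\kappa$.

Let $(\mc P_k)$ be a deterministic sequence of finite partitions of $I$ into intervals, and let $\mc P_k(x)$ be the cell of $x$. We say that there is a \emph{cut} at time $k$ if $\mc P_k\ne\{I\}$. Define
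\[
I_0=I,\qquad I_k^+=I_k\cap\mc P_k(X_k),\qquad I_{k+1}=T_k(I_k^+\cap\mc C_k).
\]
Let $\mc G_k$ be generated by $(\mc P_i(X_i),\eta_i,Z_i,S_i,U_i',U_i'',\mc C_i)_{i<k}$. Then $\mc Z_{k-1}\subset\mc G_k\subset\mc F_k$, and $I_k$ is $\mc G_k$-measurable. We measure lengths on a logarithmic scale:
\begin{gather*}
V_k=-\log|I_k|,\qquad G_k=\log(|I_k|/|I_k^+|),\qquad \ell_k=-\log|T_k'(X_k)|,\\
W_k=\big(-\log\dist(X_k,I\setminus\mc C_k)-\ell_k\big)^+,\qquad H_k=2\ell_k^++W_k+\kappa .
\end{gather*}
The objects $\mc C_k,\ell_k,W_k,H_k$ do not depend on the partitions.

\begin{lemma}\label{lem:int}
\begin{itemize}
\item[(a)] Given $\mc G_k$, the point $X_k$ is uniform on $I_k$.
\item[(b)] $V_{k+1}\le\max\{V_k+G_k,\ \ell_k+W_k\}+\ell_k+\kappa\le V_k+G_k+H_k$.
\item[(c)] $\PP(W_k>t\mid\mc F_k)\le Ce^{-t}$ and $\EE[e^{G_k/2}\mid\mc G_k]\le(\#\mc P_k)^{1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
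(a) The claim holds for $k=0$. Assume it for $k$, and condition on $\mc G_k$, $\mc P_k(X_k)$, $\eta_k$, $U_k'$ and $U_k''$. The density of $(X_k,Z_k,S_k)$ at $(x,z,y)$ is then proportional to
\[
1_{I_k^+}(x)\,|T_k'(x)|\;1\{0<y|T_k'(x)|<g(z,x)\}.
\]
Conditioning on $Z_k$ and $S_k$ determines $O_k$. If we also learn which of its countably many components contains $X_k$, the density of $X_k$ becomes proportional to $|T_k'|$ on $I_k^+\cap\mc C_k$. Its image under $T_k$ is uniform on $I_{k+1}$.

(b) Since $X_k\in I_k^+$, we have $|I_k^+\cap\mc C_k|\ge\min\{|I_k^+|,\dist(X_k,I\setminus\mc C_k)\}$. On $\mc C_k$ we have $|T_k'|\ge e^{-\ell_k-\kappa}$. This gives the first inequality, and the second follows from $V_k,G_k\ge0$.

(c) Condition on $\mc F_k$ and $\eta_k$. Let $0<r\le1/(2K)$ and $B=\{y\in I:|y-X_k|\le re^{-\ell_k}\}$. On $B$ the ratio $|T_k'|/|T_k'(X_k)|$ lies in $[1-Kr,1+Kr]$. So the first condition defining $O_k$ holds on $B$, and the third fails somewhere on $B$ with probability at most $4Kr/\kappa$. The second holds on all of $B$ if
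\[
U_k(1+Kr)\,g(Z_k,X_k)<\inf_B g(Z_k,\cdot).
\]
This event has probability $(1+Kr)^{-1}\int\inf_Bg(z,\cdot)\,dz\ge1-Cr$. Hence $B\subset\mc C_k$, and so $W_k\le\log(1/r)$, with probability at least $1-Cr$.

Finally, by (a), $\EE[e^{G_k/2}\mid\mc G_k]=\sum_{J\in\mc P_k}(|J\cap I_k|/|I_k|)^{1/2}\le(\#\mc P_k)^{1/2}$.
\end{proof}

\subsection{Good blocks}
Let $A\ge0$. A block of times $[s,s+N)$ is \emph{$A$-good} if
\[
\sum_{i=s}^{s+N-1}(\ell_i+\kappa)\le-\frac{\lambda N}2,\qquad
\ell_k+W_k+\sum_{i=k}^{s+N-1}(\ell_i+\kappa)\le A\quad(s\le k<s+N).
\]
If such a block contains no cut, iterating Lemma \ref{lem:int}(b) gives
\begin{equation}\label{eq:good}
V_{s+N}\le\max\{V_s-\lambda N/2,\ A\}.
\end{equation}

\begin{lemma}\label{lem:count}
Consider disjoint $A$-good blocks $[s,s+N)\subset[0,n)$ without cuts, leaving $r$ times of $[0,n)$ uncovered. For any $L\ge0$, the number of these blocks with $V_{s+N}>A$ is at most
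\[
\frac2{\lambda N}\Big(Lr+\sum_{k<n}(H_k-L)^++\sum_{k<n}G_k\Big).
\]
\end{lemma}
\begin{proof}
The nonnegative sequence $(V_k-A)^+$ starts from $0$. At an uncovered time it increases by at most $G_k+H_k$. By \eqref{eq:good} it does not increase across one of the blocks, and it drops by at least $\lambda N/2$ if $V_{s+N}>A$.
\end{proof}

\begin{lemma}\label{lem:pesin}
For every $\theta\in(0,1)$ there is $A$ with the following property. For every large $N$ there is a continuous $b:I\to[0,1]$ with $\mu(b)\le\theta$ such that, for small $\delta$ and all $s$,
\[
\PP\big([s,s+N)\text{ is not $A$-good}\mid\mc F_s\big)\le b(X_s).
\]
\end{lemma}
\begin{proof}
The function $\ell=-\log|T'|$ is $\mu$-integrable. By the ergodic theorem on the natural extension, almost every backward orbit satisfies $\frac1i\big(\ell(x_{-i})+\sum_{j=1}^i\ell(x_{-j})\big)\to-\lambda$. Hence there is $A_1\ge0$ such that, for all large $N$, the open set of points with
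\[
\sum_{j<N}\ell(T^jx)<-\tfrac34\lambda N,\qquad
\ell(T^kx)+\sum_{j=k}^{N-1}\ell(T^jx)<A_1-\tfrac34\lambda(N-k)\quad(0\le k<N)
\]
has $\mu$-measure larger than $1-\theta/2$. Choose a continuous $\chi:I\to[0,1]$, compactly supported in this set, with $\mu(\chi)\ge1-\theta/2$. For small $\delta$ and $X_s$ in the support of $\chi$, the numbers $\ell_{s+j}$ satisfy the same inequalities, by compactness.

By Lemma \ref{lem:int}(c) there is $A_2\ge0$, independent of $N$, such that with conditional probability at least $1-\theta/2$ we have $W_{s+k}\le A_2+\lambda(N-k)/2$ for all $k<N$. Since $\kappa\le\lambda/4$, we can take $A=A_1+A_2$ and $b=1-(1-\theta/2)\chi$.
\end{proof}

\section{Recurrence to the critical point}\label{sec:rec}
To use Lemma \ref{lem:count} we must control the large values of $H_k$, which come from close returns to $c$. Define the depth and the truncated depth
\[
\bar\tau(x)=-\log|x-c|,\qquad \tau(x)=-\log\max\{|x-c|,\delta^{1/4}\}.
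\]
Note that $\bar\tau\in L^1(\mu)$. For small $\delta>0$ put $p_\delta=\lfloor\log(1/\delta)/(2\log K)\rfloor$. Then $\tau\le p_\delta\log K$ and, by \eqref{eq:shadow},
\begin{equation}\label{eq:window}
|\tau(X_{i+j})-\tau(T^jX_i)|\le1\qquad(0\le j<p_\delta).
\end{equation}

\subsection{Estimates along the true orbit}
\begin{lemma}\label{lem:R}
For small $\delta$ we have $H_k\le16\tau(X_k)+R_k$, where $\PP(R_k>t)\le Ce^{-t/4}$. For every $\theta>0$ there is $L$ such that $\PP(\sum_{k<n}(R_k-L)^+>\theta n)\le Ce^{-\gamma n}$.
\end{lemma}
\begin{proof}
Let $\ell_k^*=(\ell_k-2\log(1/\delta))^+$, with $\ell_k^*=0$ if $\delta=0$. If $|X_k-c|\ge\delta^{1/4}$, then $|T_k'(X_k)|\ge|X_k-c|/(2K)$ and $\ell_k^+\le\tau(X_k)+\log 2K$. Otherwise $\ell_k^+\le8\tau(X_k)+\ell_k^*$. We may thus take $R_k=2\ell_k^*+W_k+C$.

For $\delta>0$ and given $\mc F_{k-1}$, the point $X_k$ is independent of $\eta_k$ and has density at most $C/\delta$. Also $m\{|T_k'|\le r\}\le Cr$. Therefore $\PP(\ell_k^*>t\mid\mc F_{k-1})\le Ce^{-t}$, and $\PP(R_k>t\mid\mc F_{k-1})\le Ce^{-t/4}$. It follows that
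\[
\EE[e^{(R_k-L)^+/8}\mid\mc F_{k-1}]\le1+Ce^{-L/4},
\]
with $C$ independent of $L$. As $R_k$ is $\mc F_{k+1}$-measurable, the exponential Markov inequality applies separately to the even and the odd indices, and proves the last claim for large $L$.
\end{proof}

We shall use this lemma through the inequality
\begin{equation}\label{eq:HL}
(H_k-17L)^+\le16(\tau(X_k)-L)^++(R_k-L)^+ .
\end{equation}
For $\delta=0$, part (a) of the next lemma is the interval version of a lemma in \cite{DPU}. We include its proof.

\begin{lemma}\label{lem:DPU}
\begin{itemize}
\item[(a)] There is $Q$ such that for small $\delta$, almost surely, every finite interval of times $B$ satisfies
$\sum_{k\in B}\tau(X_k)\le Q|B|+\max_{k\in B}\tau(X_k)$.
\item[(b)] For every $\theta>0$ there is $L$ such that $\mu_\delta((\tau-L)^+)\le\theta$ for small $\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $x$ whose $T$-orbit avoids $c$; this excludes countably many points. Put $d_j=|T^jx-c|$, $e_j=-\log d_j$ and $Q_0=\log 8K$. We prove by induction on $n$ that
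\begin{equation}\label{eq:DPU}
e_0+\dots+e_n\le Q_0n+\max_{j\le n}e_j .
\end{equation}
The case $n=0$ is trivial. Let $n\ge1$ and $e_*=\min\{e_0,e_n\}$. If the largest interior term $e_i$, $0<i<n$, is at least $e_*$, then $\max_{j\le i}e_j+\max_{i\le j\le n}e_j=e_i+\max_{j\le n}e_j$. Adding the inequalities for $[0,i]$ and $[i,n]$ then gives \eqref{eq:DPU}.

Otherwise all interior terms are smaller than $e_*$. Suppose that \eqref{eq:DPU} fails, that is, $e_*+\sum_{0<j<n}e_j>Q_0n$. The induction hypothesis gives $\sum_{j=i}^{n-1}e_j\le Q_0(n-i)$ for $1\le i\le n$. With $d=\exp(-e_*)$ we obtain
\[
d\,d_1\cdots d_{i-1}<(8K)^{-i}\qquad(1\le i\le n).
\]
Let $J=I\cap[c-2d,c+2d]$, so that $x\in J$. We claim that $\sup_J|(T^i)'|\le(2K)^id\,d_1\cdots d_{i-1}\le4^{-i}$ for $1\le i\le n$. This holds for $i=1$. If it holds for some $i<n$, then $|T^iJ|\le d\le d_i$, so $|T'|\le2Kd_i$ on $T^iJ$, and it holds for $i+1$. At $i=n$ we get $|T^nJ|\le d$, while $d_n\le d$. Thus $T^n$ is a contraction of $J$ into itself. This contradicts \eqref{eq:lln} for $\delta=0$, and \eqref{eq:DPU} is proved.

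This gives (a) for $\delta=0$, and (b) for $\delta=0$ follows from $\bar\tau\in L^1(\mu)$. Let $\delta>0$. Inequality \eqref{eq:DPU} bounds the sum with one largest term omitted, so it remains true with $\tau$ in place of $\bar\tau$. Divide $B$ into windows of length $p_\delta$ and at most one shorter window, and use \eqref{eq:window} in each. In a full window the largest term is at most $p_\delta\log K$. This proves (a) with $Q=Q_0+2+\log K$.

For $L\ge1$, the same bound shows that $F=p_\delta^{-1}\sum_{j<p_\delta}(\tau\circ T^j+1-L)^+$ is at most $Q$. Stationarity and \eqref{eq:window} give
\[
\mu_\delta((\tau-L)^+)\le\mu_\delta(F)\le\mu((\bar\tau+1-L)^+)+Q\|\mu_\delta-\mu\|,
\]
which proves (b).
\end{proof}

\begin{lemma}\label{lem:tight}
Let $\theta>0$.
\begin{itemize}
\item[(a)] Suppose there are no cuts. There is $A$ such that for small $\delta$, almost surely, $\#\{k<n:V_k>A\}\le\theta n$ for all large $n$.
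\item[(b)] Suppose that $\mc P_0$ consists of $M$ equal intervals and that there are no later cuts. There is $A'$ such that, for each sufficiently large $k$, we have $\PP(V_k>A')\le\theta$ for small $\delta$ (with $\delta_0$ depending on $k$).
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\theta_1\in(0,1)$. By \eqref{eq:lln}, \eqref{eq:HL} and Lemmas \ref{lem:R} and \ref{lem:DPU}(b), there is $L\ge1$ with $\limsup\frac1n\sum_{k<n}(H_k-L)^+\le\theta_1$ a.s. Take $A,N,b$ from Lemma \ref{lem:pesin} with $\theta_1/L$. Let $n_b$ be the number of $s<n$ for which $[s,s+N)$ is not $A$-good. The martingale law of large numbers along each residue class modulo $N$, together with \eqref{eq:lln}, gives $\limsup n_b/n\le\mu_\delta(b)\le2\theta_1/L$. Apply Lemma \ref{lem:count} to the good blocks starting in one residue class, and sum over the classes:
\[
\#\{k<n:V_k>A\}\le N+n_b+\frac2\lambda\Big(L(n_b+2N)+\sum_{k<n}(H_k-L)^+\Big).
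\]
The upper density is at most $(2+6/\lambda)\theta_1$, which is less than $\theta$ for small $\theta_1$.

(b) The set $\{h>0\}$ is forward invariant modulo $m$, so there is $t\ge1$ with $m(T^{-t}\{h=0\})<\theta/4$. On $\{h>0\}$ the measure $T^t_*m$ is absolutely continuous with respect to $\mu$. Hence there is $\theta_1$ such that $0\le b\le1$ and $\mu(b)\le\theta_1$ imply $m(b\circ T^t)<\theta/2$. Let $A'$ be given by Lemma \ref{lem:pesin} for $\theta_1$, and apply that lemma to the block $[t,k)$. Since $b$ is continuous, for small $\delta$ the block fails to be $A'$-good with probability at most $\EE b(X_t)<\theta/2$.

By Lemma \ref{lem:R} and \eqref{eq:window}, $V_t\le\log M+\sum_{i<t}(16\bar\tau(T^iX_0)+16+R_i)$. So $V_t$ is tight, uniformly for small $\delta$, and $\PP(V_t>\lambda(k-t)/2)\le\theta/2$ for large $k$. Now use \eqref{eq:good}.
\end{proof}

\subsection{Estimates given the observations}
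The intervals $I_k$ are rarely short, so the variance of the predicted state is rarely small. By Proposition \ref{prop:conc}, an orbit compatible with the observations then cannot stay close to a prescribed sequence for a substantial fraction of the time. We apply this to sequences made of initial pieces of the critical orbit.

\begin{proposition}\label{prop:slow}
For all $\zeta\in(0,1)$ and $\theta>0$ there is $L\ge1$ such that the events
\[
\Big\{\sum_{k<(1-\zeta)n}(H_k-L)^+>\theta n\Big\}
\]
are negligible.
\end{proposition}
\begin{proof}
By \eqref{eq:HL}, Lemma \ref{lem:R} and (N1), it suffices to prove this with $\tau(X_k)$ in place of $H_k$. Choose $\rho>0$ with $4\rho\le\zeta$ and $4\rho(Q+2\log K)\le\theta$. We use the intervals without cuts. Take $A$ from Lemma \ref{lem:tight}(a) applied with $\rho$, and put $v=e^{-2A}/12$.

\emph{Step 1: patterns.} Let $p$ be an integer, to be fixed shortly. A \emph{pattern} is a family of disjoint intervals of times in $[0,n)$, each of length at least $p$, of total length at least $2\rho n$. A pattern is determined by the first and last points of its members, so there are at most $(ep)^{2n/p}$ patterns. If $k$ lies in the member starting at $i$, put $a_k=T^{k-i}c$. Summing over the times covered by the pattern, define
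\[
\Sigma=\sum(X_k-a_k)^2,\quad
\Sigma^{\mc G}=\sum\EE[(X_k-a_k)^2\mid\mc G_k],\quad
\Sigma^{\mc Z}=\sum\EE[(X_k-a_k)^2\mid\mc Z_{k-1}].
\]
Apply Proposition \ref{prop:conc} to the functions $x^2$ and $2x$. Each of $|\Sigma-\Sigma^{\mc G}|$ and $|\Sigma-\Sigma^{\mc Z}|$ exceeds $\rho vn/4$ with probability at most $Ce^{-\gamma n}$, and the constants do not depend on $p$ or on the pattern. Fix $p$ with $(ep)^{2/p}\le e^{\gamma/2}$. The event $B_n$ that such a discrepancy occurs for some pattern has probability at most $Ce^{-\gamma n/2}$.

By Lemma \ref{lem:int}(a), the $k$-th term of $\Sigma^{\mc G}$ is at least $|I_k|^2/12$, which is at least $v$ when $V_k\le A$. So almost surely, for large $n$, every pattern has $\Sigma^{\mc G}\ge\rho vn$. Almost surely $B_n$ occurs only finitely often. Hence so does the $\mc Z_n$-measurable event
\[
B_n'=\{\Sigma^{\mc Z}<\rho vn/2\text{ for some pattern}\}.
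\]
By (N1) and (N2), $B_n\cup B_n'$ is negligible. Outside it,
\begin{equation}\label{eq:pattern}
\Sigma\ge\rho vn/4\qquad\text{for every pattern.}
\end{equation}

\emph{Step 2: binding.} Choose $L\ge2p\log K$ with $9e^{-L}<\rho v/4$. Assume \eqref{eq:pattern} and $\zeta n\ge p$. To each $i<(1-\zeta)n$ with $\tau(X_i)>L$ attach the interval
\[
\Lambda_i=\big[i,\ i+\lceil\tau(X_i)/(2\log K)\rceil\big)\cap[0,n).
\]
Its length is at least $p$. For $k\in\Lambda_i$, \eqref{eq:shadow} gives $|X_k-T^{k-i}c|\le3K^{k-i}e^{-\tau(X_i)}\le3e^{-L/2}$.

Let $\Lambda$ be the union of the $\Lambda_i$. A finite family of intervals has a disjoint subfamily covering at least half of its union. If $|\Lambda|\ge4\rho n$, this subfamily would be a pattern with $\Sigma\le9e^{-L}n$, contrary to \eqref{eq:pattern}. Thus $|\Lambda|<4\rho n\le\zeta n$. In particular no $\Lambda_i$ was shortened by the intersection with $[0,n)$.

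Let $B$ be a maximal interval of $\Lambda$. The maximum of $\tau(X_k)$ over $B\cap[0,(1-\zeta)n)$ exceeds $L$, so it is attained at some $i$ with $\Lambda_i\subset B$. It is therefore at most $2|B|\log K$. Applying Lemma \ref{lem:DPU}(a) to each $B\cap[0,(1-\zeta)n)$, we find
\[
\sum_{k<(1-\zeta)n}(\tau(X_k)-L)^+\le(Q+2\log K)|\Lambda|\le\theta n.\qedhere
\]
\end{proof}

\section{Regeneration and exponential stability}\label{sec:reg}
\subsection{Regeneration events}
We show that, starting from a long interval, there is a likely event on which the conditional law of the state depends only on the recent observations.

\begin{lemma}\label{lem:regen}
Let $\mc P$ be the partition of $I$ into $M$ equal intervals. There are a partition $\mc P'$ into $M'$ equal intervals and an integer $N_0$ with the following property. For each small $\delta$ there are $N_1\in[1,N_0)$ and a probability kernel $z\mapsto\nu_z$ from $\R^{N_1}$ to $I$ such that, whenever $\mc P_t=\mc P$, $\mc P_{t+N_1}=\mc P'$ and there are no cuts in between, some event $E\in\mc F_{t+N_1}\cap\mc G_{t+N_0}$ satisfies:
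\begin{itemize}
\item[(a)] $\PP(E\mid\mc G_t)\ge0.98\,(1-2e^{V_t}/M)$;
\item[(b)] on $E$, the law of $X_{t+N_1}$ given $\mc G_t$, $1_E$ and $z=(Z_t,\dots,Z_{t+N_1-1})$ is $\nu_z$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: forgetting in bounded time.} Consider first the intervals with $\mc P_0=\mc P$ and no later cuts. Define $\theta$ by $13\theta=10^{-4}M^{-2}$, take $A'$ from Lemma \ref{lem:tight}(b), and choose $M'\ge2e^{A'}/\theta$.

Let $f$ range over the finitely many functions with values $\pm1$ that are constant on the cells of $\mc P'$. Let $D$ be a neighbourhood of the endpoints of these cells with $m(D)\le\theta e^{-A'}$. Each $f$ agrees outside $D$ with a continuous function bounded by $1$. Lemma \ref{lem:obs} therefore gives bounded functions $\Phi^f$, with a common $q$, such that
\[
|f(X_k)-\EE[\Phi^f_k\mid\mc F_k]|\le2\cdot1_D(X_k)+\theta .
\]
If $\PP(V_k>A')\le\theta$, Lemma \ref{lem:int}(a) gives
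\begin{equation}\label{eq:full}
\PP(X_k\in D)\le2\theta,\qquad \PP(\mc P'(X_k)\not\subset I_k)\le2\theta .
\end{equation}
For $J\in\mc P$ let $Y_k^J=\PP(X_0\in J\mid\mc Z_{k-1})$. Then
\[
\Cov\big(1_J(X_0),\EE[\Phi_k^f\mid\mc F_k]\bigm|\mc Z_{k-1}\big)=\EE\big[(Y^J_{k+q}-Y^J_k)\Phi^f_k\bigm|\mc Z_{k-1}\big].
\]
Consequently, whenever \eqref{eq:full} holds,
\[
\mc E_k:=\sum_{J\in\mc P}\EE\max_f\big|\Cov(1_J(X_0),f(X_k)\mid\mc Z_{k-1})\big|
\le10\theta+\max_f\|\Phi^f\|_\infty\sum_{J\in\mc P}\EE|Y^J_{k+q}-Y^J_k| .
\]
Orthogonality of martingale increments gives $\sum_k\sum_J\EE(Y^J_{k+q}-Y^J_k)^2\le q$. Hence, for any $N_*$, some $k=N_1\in[N_*,2N_*)$ has $\sum_J\EE|Y^J_{k+q}-Y^J_k|\le(Mq/N_*)^{1/2}$. Choose $N_*$ large and put $N_0=2N_*$. Then take $\delta$ so small that Lemma \ref{lem:tight}(b) applies to every $k\in[N_*,2N_*)$. We obtain \eqref{eq:full} at $k=N_1$, and $\mc E_{N_1}\le11\theta$.

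\emph{Step 2: a common minorant.} For $z=(Z_0,\dots,Z_{N_1-1})$, $J\in\mc P$ and $J'\in\mc P'$, fix versions of
\[
\pi(J'|z)=\PP(X_{N_1}\in J'\mid z),\qquad p(J'|J,z)=\PP(X_{N_1}\in J',\ J'\subset I_{N_1}\mid X_0\in J,\ z),
\]
and put $d(J,z)=\sum_{J'}(\pi(J'|z)-p(J'|J,z))^+$. By Step 1,
\[
\EE\,d(\mc P(X_0),z)\le\mc E_{N_1}+2\theta\le10^{-4}M^{-2}.
\]
Call $J$ \emph{admissible} for $z$ if $d(J,z)\le1/(100M)$. Each $J$ has probability $1/M$, so Markov's inequality shows that, given $X_0\in J$, the cell $J$ is admissible with probability at least $0.99$. Let $\beta(J'|z)$ be the minimum of $\pi(J'|z)$ and of the $p(J'|J,z)$ with $J$ admissible. There are at most $M$ admissible cells, so $\sum_{J'}\beta(J'|z)\ge0.99$. Let $\nu_z$ be the normalization of $\sum_{J'}\beta(J'|z)\,m_{J'}$, where $m_{J'}$ is the uniform law on $J'$.

\emph{Step 3: the event.} For general $t$, write $J=\mc P(X_t)$, $J'=\mc P'(X_{t+N_1})$ and $z=(Z_t,\dots,Z_{t+N_1-1})$. Define
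\[
E=\big\{J\subset I_t,\ \ J\text{ admissible for }z,\ \ J'\subset I_{t+N_1},\ \ U_t''\,p(J'|J,z)<\beta(J'|z)\big\}.
\]
Given $\mc G_t$ and $J$, on the event $\{J\subset I_t\}$ we have $I_t^+=J$ and $X_t$ is uniform on $J$. The next $N_1$ steps are then a copy of those in Step 2, conditioned on $X_0\in J$. Using Lemma \ref{lem:int}(a) at time $t+N_1$, we get
\[
\PP(E,\ X_{t+N_1}\in\cdot\mid\mc G_t,J,z)=1\{J\subset I_t,\ J\text{ admissible for }z\}\sum_{J''\in\mc P'}\beta(J''|z)\,m_{J''}.
\]
This proves (b). It also proves (a), since $0.99^2\ge0.98$ and $\PP(J\not\subset I_t\mid\mc G_t)\le2/(M|I_t|)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: parameters.} Choose $\kappa\in(0,\lambda/4]$ and $\zeta\in(0,1/4)$ with $(\lambda-\kappa)(1-2\zeta)-\zeta\ge\lambda'$. Put $\theta=\zeta\min\{1,\lambda\}/1000$. Then choose, in this order:
\begin{itemize}
\item $L$ from Proposition \ref{prop:slow};
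\item $A$ from Lemma \ref{lem:pesin}, applied with $\theta/L$;
\item $M\ge100e^A$, and $\mc P,\mc P',M',N_0$ from Lemma \ref{lem:regen};
\item $N$ large enough for Lemma \ref{lem:pesin}, with $LN_0\le\theta N$ and $\log(MM')\le\theta N$, and the corresponding function $b$.
\end{itemize}
None of these depends on $\delta$, which is taken small from now on.

Put $\bar N=N_0+N\le2N$. For each offset $o\in\{0,\dots,\bar N-1\}$ let $t_j=o+j\bar N$ and $s_j=t_j+N_0$, for $j\ge0$. Run the construction of Section \ref{sec:int} with cuts $\mc P$ at the times $t_j$, cuts $\mc P'$ at the times $t_j+N_1$, and no others. The blocks $[s_j,t_{j+1})$ have length $N$ and contain no cut. Let $E_j\in\mc G_{t_{j+1}}$ be the event of Lemma \ref{lem:regen} for $t=t_j$. Finally put
\[
n_1=\lceil(1-2\zeta)n\rceil,\quad n_2=\lfloor(1-\zeta)n\rfloor,\quad
\mc J=\{j:t_{j+1}\le n_2\},\quad \mc J^*=\{j\in\mc J:t_j\ge n_1\},
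\]
so that $\#\mc J^*=\zeta n/\bar N+O(1)$.

\emph{Step 2: most of the events $E_j$ occur.} Outside an event of probability at most $Ce^{-\gamma n}$, the following hold for every offset:
\begin{gather}
\sum_{k<n}G_k\le2\theta n,\label{eq:1}\\
\#\{j\in\mc J:[s_j,t_{j+1})\text{ is not $A$-good}\}\le\sum_{j\in\mc J}\hat b_{s_j}+\frac{\theta n}{L\bar N},\label{eq:2}\\
\sum_{j\in\mc J^*}1_{E_j}\ge0.95\,\#\{j\in\mc J^*:V_{t_j}\le A\}-\frac{\theta n}{\bar N}.\label{eq:3}
\end{gather}
Indeed, Lemma \ref{lem:int}(c) gives $\EE\exp(\frac12\sum_{k<n}G_k)\le Ce^{\theta n/2}$, which yields \eqref{eq:1}. For \eqref{eq:2}, compare the left side with $\sum_jb(X_{s_j})$ by Lemma \ref{lem:pesin} and Azuma's inequality, and then apply Proposition \ref{prop:conc}. Inequality \eqref{eq:3} follows from Lemma \ref{lem:regen}(a) and Azuma's inequality.

Let $o_n$ be the smallest offset minimizing $\sum_{j\in\mc J}\hat b_{s_j}$. It is $\mc Z_n$-measurable. By Corollary \ref{cor:lln}(a), almost surely $\sum_{k<n}\hat b_k\le2\theta n/L$ for large $n$, and then the minimum is at most $2\theta n/(L\bar N)$. By (N1), (N2) and Proposition \ref{prop:slow}, outside a negligible event we have this bound, the inequalities \eqref{eq:1}--\eqref{eq:3}, and
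\begin{equation}\label{eq:4}
\sum_{k<n_2}(H_k-L)^+\le\theta n .
\end{equation}

Assume all of these, take $o=o_n$, and let $n$ be large. At most $3\theta n/(L\bar N)$ of the blocks with $j\in\mc J$ fail to be good. The good ones leave at most
\[
3\theta n/L+N_0n/\bar N+2\bar N\le5\theta n/L
\]
times of $[0,n_2)$ uncovered. By Lemma \ref{lem:count}, at most $16\theta n/(\lambda N)\le32\theta n/(\lambda\bar N)$ of them end with $V_{t_{j+1}}>A$. Therefore
\[
\#\{j\in\mc J^*:V_{t_j}>A\}\le(3+32/\lambda)\,\theta n/\bar N\le0.035\,\zeta n/\bar N ,
\]
and \eqref{eq:3} gives
\begin{equation}\label{eq:half}
\sum_{j\in\mc J^*}1_{E_j}>\tfrac12\,\#\mc J^*\qquad\text{for }o=o_n .
\end{equation}

\emph{Step 3: locating the initial point.} The set of $x$ with $T_{k-1}\circ\dots\circ T_0(x)\in\mc C_k$ for all $0\le k<n_1$ is a $\mc G_{n_1}$-measurable interval containing $X_0$. Its length is at most $\exp\sum_{k<n_1}(\ell_k+\kappa)$. Let $\hat X$ be its midpoint.

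The function $\phi=\min\{-\log|T'|,L\}$ is continuous and $\mu(\phi)\le-\lambda$. For small $\delta$ we have $\ell_k\le\phi(X_k)+\theta+(H_k-L)^+$. By Corollary \ref{cor:lln}(b) and \eqref{eq:4}, outside a negligible event $\sum_{k<n_1}(\ell_k+\kappa)\le-(\lambda-\kappa)n_1+3\theta n\le-\lambda'n$, and hence
\begin{equation}\label{eq:X0}
|X_0-\hat X|\le e^{-\lambda'n}.
\end{equation}
Let $\rho_n$ be the conditional probability, given $\mc Z_n$, that \eqref{eq:half} or \eqref{eq:X0} fails. We have shown that $\limsup\frac1n\log\rho_n\le-\gamma$ almost surely, with $\gamma>0$ independent of the small $\delta$. We may assume $\gamma\le\lambda'$.

\emph{Step 4: two copies.} Fix an offset, an index $j\in\mc J^*$ and a function $|f|\le1$. Condition on $\mc G_{t_j}$, $1_{E_j}$ and $\mc Z_n$. By Lemma \ref{lem:regen}(b) and the Markov property, on $E_j$ the law of $X_n$ is the filter started from $\nu_z$ at time $t_j+N_1$ and updated with the remaining observations. This law $\Xi_j$ is $\mc Z_n$-measurable. Thus for every bounded $\mc G_{t_j}$-measurable $Y$,
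\begin{equation}\label{eq:factor}
\EE[Y1_{E_j}f(X_n)\mid\mc Z_n]=\EE[Y1_{E_j}\mid\mc Z_n]\;\Xi_j(f).
\end{equation}
Since $o_n$ is $\mc Z_n$-measurable, we may use this with $o=o_n$.

Take two copies of the whole system which are conditionally independent given $\mc Z_n$, and mark the second with a tilde. For bounded $u$,
\[
\Cov(u(\hat X),f(X_n)\mid\mc Z_n)=\tfrac12\,\EE\big[(u(\hat X)-u(\tilde{\hat X}))(f(X_n)-f(\tilde X_n))\bigm|\mc Z_n\big].
\]
Let $j^*$ be the first $j\in\mc J^*$ for which both $E_j$ and $\tilde E_j$ occur. The variable $1\{j^*=j\}(u(\hat X)-u(\tilde{\hat X}))$ is a finite sum of products $Y_11_{E_j}\cdot\tilde Y_21_{\tilde E_j}$, with $Y_1,Y_2$ bounded and $\mc G_{t_j}$-measurable. By conditional independence and \eqref{eq:factor}, the event $\{j^*=j\}$ contributes zero to the right side.

If both copies satisfy \eqref{eq:half}, then $j^*$ exists. So the covariance is at most $4\|u\|_\infty\rho_n$ in absolute value. Put $\omega_u(x,r)=\sup_{|y-x|\le r}|u(y)-u(x)|$. Replacing $\hat X$ by $X_0$ with the help of \eqref{eq:X0}, and using \eqref{eq:cov}, we obtain
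\begin{equation}\label{eq:final}
\EE[u(X_0)\mid\mc Z_n]\;\|\Pi_n^u-\Pi_n\|\le8\|u\|_\infty\,\rho_n+2\,\EE[\omega_u(X_0,e^{-\lambda'n})\mid\mc Z_n].
\end{equation}
The suprema over $f$, and over $u\in\mc D_\alpha$, can be restricted to countable families, so null sets cause no difficulty.

\emph{Step 5: conclusion.} If $u\in\mc D_\alpha$, then $e^{-1}\le u\le e$ and $\omega_u(x,r)\le e\,r^\alpha$. So \eqref{eq:final} gives $\Delta_n(\alpha)\le C(\rho_n+e^{-\alpha\lambda'n})$, which proves (i).

If $u$ has bounded variation, then $\int\omega_u(x,r)\,dx=O(r)$. By Markov's inequality and Borel--Cantelli, the last term of \eqref{eq:final} is almost surely $O(n^2e^{-\lambda'n})$. The martingale $\EE[u(X_0)\mid\mc Z_n]$ has a positive limit almost surely on $\{u(X_0)>0\}$, and this event has full $\PP_w$-measure. The same holds for $v$, and (ii) follows from the triangle inequality. \qed

\section{Upper bounds on the forgetting exponent}\label{sec:upper}
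In this section $\delta=0$. Suppose that $0\le u\le1$ and $|u(x)-u(y)|\le|x-y|^\alpha$. The normalization of $1+u$ belongs to $\mc D_\alpha$, so by \eqref{eq:cov}
\begin{equation}\label{eq:lower}
\Delta_n(\alpha)\ge\tfrac12\,|\Cov(u(X_0),f(X_n)\mid\mc Z_n)|\qquad\text{for all }|f|\le1 .
\end{equation}
We shall also use that events whose probabilities tend to one almost surely occur infinitely often.

\subsection{Proof of Theorem \ref{thm:sharp}}
Fix $\lambda''>\lambda$ and put $r_n=e^{-\lambda''n}$. Choose $\rho>0$ with $\int\log(|T'|+K\rho)\,d\mu<\lambda''$. By \eqref{eq:lln}, for almost every $x$,
\[
r_n\max_{k\le n}\prod_{j<k}(|T'(T^jx)|+K\rho)\longrightarrow0 .
\]
Once this quantity is smaller than $\rho$, induction on $k$ shows that it bounds $|T^ky-T^kx|$ for all $k\le n$ and $|y-x|\le r_n$. The functions
\[
u_n(x)=\min_{y\in I}\big(T^ny+|x-y|/r_n\big)
\]
therefore satisfy $u_n-T^n\to0$ almost everywhere. They take values in $[0,1]$ and are $r_n^{-1}$-Lipschitz. So \eqref{eq:lower} applies to $u=r_n^\alpha u_n$ and $f(x)=x$, and gives
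\[
\Delta_n(\alpha)\ge\tfrac12r_n^\alpha\big(\Var(X_n\mid\mc Z_n)-\xi_n\big),
\]
where $\xi_n\to0$ in probability. Using the intervals without cuts,
\[
K^2\Var(X_n\mid\mc Z_n)\ge\Var(X_{n+1}\mid\mc Z_n)\ge\tfrac1{12}\EE[|I_{n+1}|^2\mid\mc Z_n].
\]
Let $\theta>0$ and take $A'$ from Lemma \ref{lem:tight}(b) with $M=1$. For large $n$ the right side is at least $e^{-2A'}/24$ with probability at least $1-2\theta$. Hence $\PP(\Delta_n(\alpha)\ge r_n^\alpha/n)\to1$, and $\Gamma_\alpha\le\alpha\lambda''$ almost surely. Let $\lambda''\downarrow\lambda$. Since $\Gamma_\alpha$ is nondecreasing in $\alpha$, the bound holds for all $\alpha$ simultaneously. The limit as $\alpha\to0$ now follows from Theorem \ref{thm:main}(i), letting $\lambda'\uparrow\lambda$. \qed

\subsection{Proof of Theorem \ref{thm:iff}}
If $T$ has an acip, it satisfies Assumption C and Theorem \ref{thm:main} applies. Suppose that it has none, and fix $\rho>0$. By (F1), the sets
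\[
A_n=\{x:|(T^k)'(x)|\le e^{\rho n}\text{ for all }k\le2n\}
\]
satisfy $m(A_n)\to1$. Choose $q$ with $4^{1/q}\le e^\rho$, and let $n$ be large.

We first cover $A_n$ by few intervals. Divide $I$ into $\lceil e^{3\rho n/2}\rceil$ equal intervals, which form generation $0$. Suppose that $J$ has generation $i$, that $T^{iq}$ has no critical point in $J$, and that $|(T^{jq})'|\le e^{\rho n}$ on $J$ for all $j\le i$. Then $|T^{iq}J|\le e^{-\rho n/2}$, which is less than the distance between any two critical points of $T^q$. So $J$ contains at most one critical point of $T^{(i+1)q}$, and we remove it. On each remaining piece the set $\{|(T^{(i+1)q})'|>e^{\rho n}\}$ is an interval, by the minimum principle for maps with negative Schwarzian derivative. We remove it too. At most four intervals remain, and they have generation $i+1$.

After $\lceil n/q\rceil$ generations we have at most $e^{3\rho n}$ disjoint intervals, which cover $A_n$ up to a finite set. On each of them $T^n$ is strictly monotone, and its images under $T^0,\dots,T^n$ have length at most $K^qe^{-\rho n/2}$. With probability tending to one, $X_0$ lies in one of these intervals $J$ and $|J|\ge e^{-4\rho n}$.

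The density $p_n$ of $X_0$ given $\mc Z_n$ is proportional to $\prod_{k\le n}g(Z_k,T^kx)$, and $\PP(p_n(X_0)<1/n)\le1/n$. The ratio $\inf_Jp_n/p_n(X_0)$ is at most $1$. By (O1), its expectation given $X_0$ is at least
\[
\prod_{k\le n}\int\inf_{T^kJ}g(z,\cdot)\,dz\ge(1-CK^qe^{-\rho n/2})^{n+1}\longrightarrow1 .
\]
So with probability tending to one, $p_n\ge1/(2n)$ on $J$.

The two open halves of $J$ have disjoint images under $T^n$. One of them, $J_1$, therefore has $\Pi_n(T^nJ_1)\le1/2$. There are only finitely many possibilities for $J_1$, so we may use $u=\dist(\cdot,\R\setminus J_1)$ and $f=1_{T^nJ_1}$ in \eqref{eq:lower}. The covariance equals
\[
\big(1-\Pi_n(T^nJ_1)\big)\int u\,p_n\,dx\ \ge\ \frac{|J|^2}{64n}.
\]
Thus $\Delta_n(\alpha)\ge e^{-8\rho n}/(128n)$ with probability tending to one, and $\Gamma_\alpha\le8\rho$ almost surely. Since $\rho$ is arbitrary, $\Gamma_\alpha=0$. \qed

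\appendix
\section{An application to heteroscedastic observations and logistic maps}
Consider the observations \eqref{eq:het}, where $s>0$ is Lipschitz and the $\epsilon_k$ are i.i.d.\ and independent of the signal. We assume that their density $\psi$ has bounded variation and that its derivative $D\psi$, a measure, satisfies
\begin{equation}\label{eq:psi}
\int(1+|y|)\,|D\psi|(dy)<\infty .
\end{equation}
This covers Gaussian densities and all compactly supported densities of bounded variation. We take the version $\psi(y)=\min\{\psi(y-),\psi(y+)\}$, so that $g(z,x)=\psi((z-x)/s(x))/s(x)$ is lower semicontinuous.

\begin{proposition}\label{prop:ex}
Condition (O1) holds. Condition (O2) holds in each of the following cases:
\begin{itemize}
\item[(a)] $s$ is constant;
\item[(b)] $\psi$ is supported in $[-1,1]$, $\psi(1-)>0$, and the Lipschitz constant of $s$ is less than $1$;
\item[(c)] $T$ is a quadratic polynomial and $\epsilon_k$ is integrable with mean zero.
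\end{itemize}
\end{proposition}
\begin{proof}
Write $z=x+s(x)t$. If $|y-x|\le r$, then $s(x)/s(y)\ge1-C_1r$ and $|(z-y)/s(y)-t|\le C_1r(1+|t|)$. For $C_1r\le1/2$, Fubini's theorem gives
\[
\int|D\psi|\big(\{t':|t'-t|\le C_1r(1+|t|)\}\big)\,dt\le4C_1r\int(1+|t'|)\,|D\psi|(dt').
\]
This bounds the integrated oscillation of $\psi$, and (O1) follows.

For (O2), let $\xi$ be the difference of two initial laws that give the same law of the observations.

(a) The characteristic function of the noise does not vanish near $0$, so the Fourier transform of $\xi$ vanishes there. This transform is entire, hence $\xi=0$.

(b) Suppose $\xi\ne0$ and let $x^*$ be the maximum of its support. Extend $s$ by constants outside $I$. Put $\xi'=\xi/s$ and $F(a)=\xi'((a,x^*])$. The map $a\mapsto a+s(a)$ is increasing and bi-Lipschitz. Evaluating the density of $Z_0$ at $a+s(a)$, we get for almost every $a<x^*$
\[
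\int_{(a,x^*]}\psi\Big(\frac{a+s(a)-x}{s(x)}\Big)\,d\xi'(x)=0 .
\]
For $a$ close to $x^*$, the argument of $\psi$ decreases from $1$ to $1-O(x^*-a)$. So the integrand starts from $\psi(1-)$, and its variation tends to $0$ as $a\to x^*$. Integration by parts gives $|F(a)|\le\frac12\sup_{[a,x^*)}|F|$ for almost every $a$ in some interval $[a_0,x^*)$. Since $F$ is right-continuous, it vanishes on this interval. This contradicts the choice of $x^*$.

(c) For a finite set $B$ of times, $\EE[\prod_{k\in B}Z_k\mid X_0=x]=\prod_{k\in B}T^k(x)$ is a polynomial of degree $\sum_{k\in B}2^k$. Every degree occurs, so all moments of $\xi$ vanish.
\end{proof}

Case (b) includes the bounded noise of \cite{LMTV}, rescaled to $[-1,1]$, when its density has bounded variation and the modulation has Lipschitz constant less than $1$. In case (c) there is no restriction on the size or the Lipschitz constant of the modulation.

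\begin{corollary}
Let $T(x)=ax(1-x)$ with $1<a\le4$. Let the observations be \eqref{eq:het}, with any positive Lipschitz $s$ and any centred noise satisfying \eqref{eq:psi}.
\begin{itemize}
\item[(i)] For $\delta=0$, $\Gamma_\alpha>0$ almost surely if $T$ has an acip, and $\Gamma_\alpha=0$ almost surely otherwise.
\item[(ii)] Suppose that $a<4$ and that \eqref{eq:sum} holds. Restrict $T$ to $[r,1-r]$, with $r>0$ so small that this interval is mapped into its interior. Then the conclusions of Theorem \ref{thm:main} hold with one rate for all sufficiently small $\delta\ge0$.
\end{itemize}
\end{corollary}
\begin{proof}
Assumption O holds by Proposition \ref{prop:ex}(c), so (i) is Theorem \ref{thm:iff}. In (ii) there is no attracting or neutral cycle, because such a cycle would attract the critical point and contradict \eqref{eq:sum}. By (F2) and Shen's theorem, $T$ has an acip and Assumption SS holds. Assumption C then follows from (F1) and (F2).
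\end{proof}

Condition \eqref{eq:sum} holds for Lebesgue-almost every parameter without an attracting cycle, since almost all such parameters are Collet--Eckmann \cite{AM}. It also holds for the Fibonacci parameter \cite{LM}, which is not Collet--Eckmann.

\begin{thebibliography}{99}

\bibitem{AZ} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear filtering. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:697--725, 1997.

\bibitem{AM} A.~Avila and C.~G. Moreira. Statistical properties of unimodal maps: the quadratic family. {\em Ann. of Math.}, 161:831--881, 2005.

\bibitem{BC} M.~Benedicks and L.~Carleson. On iterations of $1-ax^2$ on $(-1,1)$. {\em Ann. of Math.}, 122:1--25, 1985.

\bibitem{BL} A.~M. Blokh and M.~Yu. Lyubich. Measurable dynamics of S-unimodal maps of the interval. {\em Ann. Sci. \'Ecole Norm. Sup.}, 24:545--573, 1991.

\bibitem{Bre} L.~Breiman. The strong law of large numbers for a class of Markov chains. {\em Ann. Math. Statist.}, 31:801--803, 1960.

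\bibitem{BDM} J.~Br\"ocker and G.~Del Magno. Asymptotic stability of the optimal filter for random chaotic maps. {\em Nonlinearity}, 30:1809, 2017.

\bibitem{CL} P.~Chigansky and R.~Liptser. On a role of predictor in the filtering stability. {\em Electron. Commun. Probab.}, 11:129--140, 2006.

\bibitem{DPU} M.~Denker, F.~Przytycki, and M.~Urba\'nski. On the transfer operator for rational functions on the Riemann sphere. {\em Ergodic Theory Dynam. Systems}, 16:255--266, 1996.

\bibitem{DF} P.~Diaconis and J.~A. Fill. Strong stationary times via a new form of duality. {\em Ann. Probab.}, 18:1483--1522, 1990.

\bibitem{DMR} R.~Douc, E.~Moulines, and Y.~Ritov. Forgetting of the initial condition for the filter in general state-space hidden Markov chain: a coupling approach. {\em Electron. J. Probab.}, 14:27--49, 2009.

\bibitem{Hof} F.~Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. {\em Israel J. Math.}, 34:213--237, 1979.

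\bibitem{Kel} G.~Keller. Exponents, attractors and Hopf decompositions for interval maps. {\em Ergodic Theory Dynam. Systems}, 10:717--744, 1990.

\bibitem{LN} S.~P. Lalley and A.~B. Nobel. Denoising deterministic time series. {\em Dyn. Partial Differ. Equ.}, 3:259--279, 2006.

\bibitem{LMTV} F.~Lillo, S.~Marmi, M.~Tanzi, and S.~Vaienti. Filtering and statistical properties of unimodal maps perturbed by heteroscedastic noises. arXiv:2411.13939, 2024.

\bibitem{LM} M.~Lyubich and J.~Milnor. The Fibonacci unimodal map. {\em J. Amer. Math. Soc.}, 6:425--457, 1993.

\bibitem{dMvS} W.~de Melo and S.~van Strien. {\em One-Dimensional Dynamics}. Springer, 1993.

\bibitem{MP} B.~Morris and Y.~Peres. Evolving sets, mixing and heat kernel bounds. {\em Probab. Theory Related Fields}, 133:245--266, 2005.

\bibitem{Neal} R.~M. Neal. Slice sampling. {\em Ann. Statist.}, 31:705--767, 2003.

\bibitem{NS} T.~Nowicki and D.~Sands. Non-uniform hyperbolicity and universal bounds for S-unimodal maps. {\em Invent. Math.}, 132:633--680, 1998.

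\bibitem{Num} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. {\em Z. Wahrsch. Verw. Gebiete}, 43:309--318, 1978.

\bibitem{OKB} L.~Olja\v{c}a, T.~Kuna, and J.~Br\"ocker. Exponential stability and asymptotic properties of the optimal filter for signals with deterministic hyperbolic dynamics. arXiv:2103.01190, 2021.

\bibitem{RA} A.~S. Reddy and A.~Apte. Stability of non-linear filter for deterministic dynamics. arXiv:1910.14348, 2019.

\bibitem{Sch} L.~Schwartz. On Bayes procedures. {\em Z. Wahrsch. Verw. Gebiete}, 4:10--26, 1965.

\bibitem{Shen} W.~Shen. On stochastic stability of non-uniformly expanding interval maps. {\em Proc. London Math. Soc.}, 107:1091--1134, 2013.

\bibitem{vH1} R.~van Handel. Observability and nonlinear filtering. {\em Probab. Theory Related Fields}, 145:35--74, 2009.

\bibitem{vH2} R.~van Handel. The stability of conditional Markov processes and Markov chains in random environments. {\em Ann. Probab.}, 37:1876--1925, 2009.

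\end{thebibliography}
\end{document}
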